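# Lower Bounds for Re-summation of the Loop Series on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chertkov, Chernyak and Teodorescu grouped the Loop Series of a planar binary model of degree three into a series of Pfaffians. If $k$ of the $N$ vertices carry a triplet weight, their series has $2^{k-1}$ terms. We ask whether another grouping of the loops, fixed before the weights are known, can be much shorter. For every $\varepsilon>0$, and every large $k$ up to a small constant fraction of $N$, we construct a planar graph on which any such grouping into Pfaffians needs $2^{(1-\varepsilon)k}$ terms. Each triplet weight is required to enter a bounded number of matrix entries, affinely. The size of the matrices and their dependence on the other weights are unrestricted. The bound is unconditional, and it holds although the total sum can be evaluated in $2^{O(\sqrt N)}$ operations. We also treat groupings into arbitrary terms of polynomial cost, assuming that 3-SAT with $\nu$ clauses needs circuits of size $2^{\nu^{1-o(1)}}$. The logarithm of the worst-case number of terms is then $\min\{k,N/\log N\}$, up to a factor $(\log N)^{o(1)}$ and an additive $O(\log N)$.

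## 1 Introduction

Much of statistical inference comes down to evaluating a partition function. When this is hard, one looks for an expansion into easy terms, which can be added until the accuracy suffices. The Loop Series of Chertkov and Chernyak [1] is such an expansion. It starts from a solution of the Belief Propagation (BP) equations and has one correction for each generalized loop of the graph.

On a planar graph many corrections can be added at once. Chertkov, Chernyak and Teodorescu [2] used the dimer method of Kasteleyn and Fisher [3] to sum the loops without branching points into one Pfaffian. They did the same for the loops with any prescribed set of branching points, or *triplets*. Gómez, Kappen and Chertkov [4] developed this Pfaffian series into an inference algorithm. Planar models are hard in general [5], so the series is not expected to collapse to one term. This leaves open whether a better choice of classes would make it much shorter.

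Lower bounds on running time, such as Curticapean's for planar matchings with defects [6], cannot settle the question. Planar separators evaluate the whole sum in $2^{O(\sqrt N)}$ operations [7], far fewer than the number of Pfaffians when $k\gg\sqrt N$.

The closest results count terms in other expansions. Pant and Singh [8] show that a dimer sum in genus $g$ may need $(8/3)^g$ Pfaffians of signed adjacency matrices, against the upper bound $4^g$. Wei, Wu, Liu and Liu [9] and Reardon-Smith [10] prove exponential lower bounds on the number of fermionic Gaussian states needed to express a product of magic states. The base in [10] is about $1.4$, against the upper bound $2$. These results allow unlimited cancellation between terms, which ours do not. Our terms, in turn, may be much more general computations, and we obtain the sharp base. For decision problems, conditional limits on splitting an instance into polynomial-time subproblems were studied in [11].

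### 1.1 Outline of the Results

We consider series in which every term is a combination of loops, with coefficients that depend on the graph but not on the weights.

The main result, Theorem 1, concerns terms that depend in a simple way on the triplet weights. It says that, up to a small positive density of triplets, the base $2$ of the Pfaffian series cannot be lowered in the worst case. On the same graphs there is a model in which no simple class of loops improves on the first Pfaffian by more than a factor $O(2^{\varepsilon k})$ (Corollary 2). Theorem 3 treats all efficiently computable terms, under a complexity hypothesis. It nearly matches the better of two constructions, the Pfaffian series and cutset conditioning (Proposition 4).

Both theorems rest on one mechanism. A term that contains a sizable share of the loops can simulate a non-planar spin model, even if we know nothing about which loops it contains. The simulating network is placed at a random position in the lattice, so that the term cannot be adapted to it.

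Several ingredients are borrowed. Signed crossings are standard in matchgate theory [12], and the random shift of Section 4.3 is a random self-reduction in the sense of [13]. The counting in Section 5.1 follows Nechiporuk's method, applied to determinants with few occurrences of each variable in [14]. That terminals inside a planar network can carry exponentially many parameters was shown for minimum cuts in [15].

The rest of this Section gives definitions and precise statements. Section 2 describes simple terms and proves the upper bound. Section 3 reduces the lower bounds to one block of the graph, Section 4 constructs the simulation, and Section 5 completes the proofs. Open questions are listed in Section 6, and two graphical transformations are collected in the Appendix. We write $\log$ for the binary logarithm.

### 1.2 Vertex-function Model and Pfaffian Series

Let $\mathcal G$ be a planar graph with $N$ vertices, all of degree three; thus $N$ is even, and we take $N\ge4$. Each edge carries a spin $\sigma_e=\pm1$. Each vertex $a$ carries a positive function $f_a$ of its three spins, and $Z=\sum_\sigma\prod_af_a$. For any BP solution, Loop Calculus [1] gives $Z=Z_0z$, where $Z_0$ is the BP estimate and

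$$z=\sum_C r_C,\qquad r_C=\prod_{a\in C}\mu_{a,C(a)} .\tag{1}$$

The sum runs over *loops*: edge sets with no vertex of degree one, including the empty set. Here $C(a)$ is the set of edges of $C$ at $a$. Each vertex has three *pair weights* $\mu_{a,S}$ with $|S|=2$, and one *triplet weight*, denoted $\tau_a$.

If the functions

$$f_a=1+\sum_{|S|=2}\mu_{a,S}\prod_{e\in S}\sigma_e+\tau_a\prod_{e\ni a}\sigma_e\tag{2}$$

are positive, then zero messages solve the BP equations, and the coefficients in (2) are the weights in (1). The weights therefore range over an open set, and we treat them as independent variables.

Fix a set $D$ of $k\ge1$ vertices, put $\tau_a=0$ outside $D$, and discard the loops that branch outside $D$. We call $(\mathcal G,D)$ an *$(N,k)$-graph*. The Pfaffian series of [2] is

$$z=\sum_{\Psi\subseteq D,\ |\Psi|\text{ even}}z_\Psi\prod_{a\in\Psi}\tau_a .\tag{3}$$

Each $z_\Psi$ is a Pfaffian in the pair weights and is computable in polynomial time, including its sign [4].

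### 1.3 Re-summations

A *partial sum* is a polynomial $Q=\sum_CF(C)r_C$ with constant complex coefficients $F(C)$. A *re-summation of length $M$* is an identity $z=Q_1+\dots+Q_M$ between partial sums. Equivalently, $\sum_jF_j(C)=1$ for every loop. Its *overlap* is

$$B=\max_C\sum_j|F_j(C)|^2 .$$

A partition of the loops, such as (3), has $B=1$. Non-negative coefficients give $B\le1$. We bound $MB$ from below, and in these cases this bounds $M$ itself. By the Cauchy–Schwarz inequality, $MB\ge1$ always.

A *program* is a sequence of steps, each of which loads a variable, loads a complex constant, or adds or multiplies two earlier results.

**Definition.** A partial sum is *$s$-simple* if, whenever all weights except some $u\ge1$ triplet weights are given complex values, the remaining polynomial has a program of at most $su^4$ steps.

The constants in the program may depend arbitrarily on the fixed weights, so all work on the pair weights is free. The terms of (3) are $O(1)$-simple. So is any Pfaffian in which each triplet weight enters a bounded number of entries affinely (Lemma 5). Any term that has an $s$-step program for each value of the pair weights is $s$-simple.

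**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If $s\ge1$ and*

$$C_\varepsilon\log(2s)\le k\le N/(2s)^{C_\varepsilon},$$

*then there is an $(N,k)$-graph on which every re-summation into $s$-simple terms satisfies $MB\ge2^{(1-\varepsilon)k}$.*

**Corollary 2.** *The graph of Theorem 1 carries a positive model and a BP solution, with all $r_C\ge0$, for which the following holds. Every $s$-simple partial sum with coefficients in $[0,1]$ is at most $4\cdot2^{-(1-\varepsilon)k}z$, whereas $z_\varnothing\ge2^{-k}z/4$.*

We say that a partial sum with rational coefficients has *cost at most $T$* if a Boolean circuit of size $T$ evaluates it exactly whenever all weights lie in $\{0,1,\dots,N\}/(5N)$. By (2), these weights come from positive models.

**Hypothesis (S).** For every $\eta>0$ and all sufficiently large $\nu$, deciding satisfiability of 3-CNF formulas with at most $\nu$ clauses requires circuits of size at least $2^{\nu^{1-\eta}}$.

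This is a non-uniform form of the Satisfiability Hypothesis of Stearns and Hunt [16]. We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026; see [17].

**Theorem 3.** *Assume (S). For every $\varepsilon>0$ there is $c>0$ such that, whenever $1\le k\le N\le T$, there is an $(N,k)$-graph on which every re-summation into terms of cost at most $T$ satisfies*

$$\log(MB)\ \ge\ c\,\frac{\min\{k,\ N/\log T\}}{(\log T)^{\varepsilon}}-\log T .$$

The last statement is the usual combination of cutset conditioning [18] with planar separators.

**Proposition 4.** *For every $(N,k)$-graph and every $t\ge1$, the loops can be partitioned into $2^{O(N/t)}$ classes whose sums are $2^{O(t)}$-simple and have cost $N^{O(1)}2^{O(t)}$.*

Some restriction on $k/N$ is therefore necessary in Theorem 1. Also, once $T$ exceeds a fixed power of $N$, Eq. (3) and Proposition 4 together achieve $\log M=O(\min\{k,N/\log T\})$. This is the upper bound that Theorem 3 nearly matches.

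## 2 Simple Terms and Re-summation by Conditioning

**Lemma 5.** *Suppose that, for each value of the pair weights, $Q$ is the Pfaffian of a skew-symmetric matrix of any dimension whose entries are affine in the triplet weights. If each triplet weight occurs in at most $\rho$ entries above the diagonal, then $Q$ is $O(\rho^4)$-simple.*

*Proof.* Leave $u$ triplet weights free. The entries containing them lie in a principal block of dimension $v\le2\rho u$. A constant congruence turns the complementary principal block into the direct sum of an invertible block and a zero block.

Eliminate the invertible block by a Schur complement. This contributes a constant factor and adds constants to the first block. If the zero block has dimension greater than $v$, the Pfaffian vanishes identically. Otherwise a Pfaffian of dimension at most $2v$ remains, and it can be computed with $O(v^4)$ additions and multiplications [19]. ∎

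*Proof of Proposition 4.* A planar graph with $v$ vertices and degrees at most three can be split into two balanced parts by removing $O(\sqrt v)$ edges [7]. Recursion gives a set of $O(N/t)$ edges whose removal leaves components of at most $t^2$ vertices. Continuing the recursion orders each component so that $O(t)$ of its edges leave any initial segment.

Classify the loops by their intersection with the removed set. The sum over one class is a product of $N$ transfer matrices of dimension $2^{O(t)}$, one per vertex. This gives the stated cost.

The product is also a sum over paths in an acyclic graph in which each weight labels $2^{O(t)}$ arcs. Such a sum is, up to sign, a determinant with one variable entry per labeled arc [20]. A determinant is, up to sign, a Pfaffian of twice the dimension, so Lemma 5 applies. ∎

## 3 Reduction to a Single Block

Let $\Gamma$ be a square grid with $\ell+1$ marked vertices $v_0,\dots,v_\ell$, called *sources*. Let $\mathcal C=\mathcal C(\Gamma)$ be the $\mathbb F_2$-vector space of edge sets that have even degree outside the sources. For $c\in\mathcal C$, let $x(c)\in\mathbb F_2^\ell$ list the parities of the degrees at $v_1,\dots,v_\ell$. We write $y^c=\prod_{e\in c}y_e$ and $\tau^x=\prod_{i:\,x_i=1}\tau_i$.

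**Lemma 6.** *There is an absolute constant $C_0$ such that, if $N\ge C_0n|V(\Gamma)|$ and $n(\ell+1)\le k\le N$, some $(N,k)$-graph admits a substitution of zeros, ones and variables for its weights with the following properties.*

1. *The surviving loops correspond bijectively to tuples $(c^1,\dots,c^n)\in\mathcal C^n$. The weight of a tuple is the product of the monomials $y^{c^i}\tau^{x(c^i)}$, with separate variables in each of the $n$ blocks.*
2. *Each variable $y_e$ is one pair weight, and each variable $\tau_i$ is one triplet weight.*
3. *The non-zero weights at a vertex, if any, are one pair weight, all three pair weights, or the triplet weight alone.*

The construction is in Appendix A.1. We call the surviving loops *test loops*. For a partial sum $Q$ with coefficients $F$, define

$$\omega(Q)=\frac{|\mathbb EF|^2}{\mathbb E|F|^2}\in[0,1],$$

where the averages are over uniformly random test loops and $0/0=0$. For the sum over a class of loops, $\omega$ is the fraction of the test loops that the class contains.

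In a re-summation, $\sum_j\mathbb EF_j=1$. Hence $\sum_j|\mathbb EF_j|^2\ge1/M$, while $\sum_j\mathbb E|F_j|^2\le B$. It follows that

$$\max_j\omega(Q_j)\ge\frac1{MB}.\tag{4}$$

It therefore suffices to bound $\omega$ for a single term.

We allow variables to be *set to $\infty$*, which means taking the coefficient of their product. Partial sums are multilinear. So setting $j$ variables to $\infty$ is the same as setting them to $t$, dividing by $t^j$, and letting $t\to\infty$.

**Lemma 7.** *Suppose $\omega(Q)=p^n$ with $p>0$. Then there is $\varphi:\mathcal C\to\mathbb C$ with*

$$\mathbb E\varphi=1,\qquad\mathbb E|\varphi|^2\le1/p,\tag{5}$$

*such that $\Phi(y,\tau)=\sum_c\varphi(c)y^c\tau^{x(c)}$ is a constant multiple of a specialization of $Q$. The specialization makes the substitution of Lemma 6 and then, in all blocks but one, sets each $y_e$ to $0$, $1$ or $\infty$ and each $\tau_i$ to $1$.*

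*Proof.* Let $F^{(i)}$ be the average of $F$ over $c^{i+1},\dots,c^n$. The $n$ ratios $\mathbb E|F^{(i-1)}|^2/\mathbb E|F^{(i)}|^2$ have product $p^n$, so one of them is at least $p$. For this $i$, some choice of $c^1,\dots,c^{i-1}$ satisfies

$$F^{(i-1)}\ne0,\qquad|F^{(i-1)}|^2\ge p\,\mathbb E_{c^i}|F^{(i)}|^2 .$$

Take $\varphi=F^{(i)}/F^{(i-1)}$ as a function of $c^i$. The values $0$ and $\infty$ fix the earlier blocks, and the value $1$ sums over the later ones. ∎

## 4 Simulation of a Non-planar Model by One Partial Sum

For $A\subseteq\{1,\dots,\ell\}$, put $\xi_A(x)=(-1)^{\sum_{i\in A}x_i}$. Consider an ordered sum

$$H(x)=\sum_{j=1}^mJ_j\,\xi_{A_j}(x),\qquad J_j\in\mathbb R,\quad A_j\neq\varnothing .$$

We call $H$ *$(d,\kappa)$-regular* if two conditions hold:

- each index $i$ lies in at most $d$ of the sets $A_j$;
- every tail $\sum_{j\ge j_0}J_j\xi_{A_j}(x)$ changes by at most $\kappa$ when one bit of $x$ is flipped.

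Then $m\le d\ell$. Comparing consecutive tails also gives $|J_j|\le\kappa$.

We show that any $\varphi$ satisfying (5) yields an unbiased estimator of $e^{H(x)}$, with relative second moment at most $1/p$. There are three steps.

A) Represent $e^{H(x)}$ by a signed network on a coarse grid, in such a way that a few defects have a limited effect.

B) Place the network at a random position in a finer grid, so that any prescribed set of defects is unlikely to matter.

C) Apply a random shift. The Fourier modes of $\varphi$ then act as orthogonal sets of defects.

To describe defects, consider a character $\chi$ of the space $\mathcal C$ of a grid. It has the form $\chi(c)=\prod_{e\in c}\epsilon_e$ with signs $\epsilon_e=\pm1$. A unit face is *frustrated* if $\chi$ equals $-1$ on its boundary. Let $h(\chi)$ be the number of frustrated faces. For a function $w$ on $\mathcal C$, write

$$\widehat w_x(\chi)=\sum_{c:\ x(c)=x}w(c)\chi(c).$$

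### 4.1 A Signed Planar Network

**Lemma 8.** *Let $L=24d\ell$. The grid $\Lambda$ on $\{0,\dots,L\}^2$ has a placement of sources, depending only on $d$ and $\ell$, with the following property. For every $(d,\kappa)$-regular $H$ there is a weight $w(c)=w_0\,y^c$ on $\mathcal C(\Lambda)$ such that, for all $x$ and $\chi$,*

$$\widehat w_x(1)=e^{H(x)},\qquad|\widehat w_x(\chi)|\le e^{H(x)+9\kappa h(\chi)}.\tag{6}$$

*Each $y_e$ is $0$, $1$, $\pm\mathrm i$, or one of the numbers $\tanh J_j$.*

*Proof.* **The drawing.** Put $X_i=4di$ and place $v_i$ at $(X_i,0)$, for $0\le i\le\ell$. Draw a vertical *lead* from each source down to height $-d-1$. Join the lower ends by a horizontal *bus*.

Suppose $A_j$ is the $\rho$-th set in the list that contains $i$. Associate with $(i,j)$ the rectangles

$$\text{foot}=[X_i-\rho,\,X_i+2\rho]\times[-\rho,\rho],\qquad\text{stem}=[X_i+2\rho-1,\,X_i+2\rho]\times[0,\,d+2j].$$

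Let $\Omega_j$ be the union of these rectangles over $i\in A_j$, together with

$$\text{bar}=[0,\,X_\ell+3d]\times[d+2j-1,\,d+2j].$$

The boundary $\gamma_j$ of $\Omega_j$ is a simple closed curve. It encloses exactly the sources $v_i$ with $i\in A_j$.

Near each source, distinct curves use distinct horizontal and vertical lines, and the bars are disjoint. So the curves meet one another and the leads only in transversal crossings of two strands. The bus and the lead of $v_0$ are not crossed. The stems are pairwise disjoint, and the feet at one source are nested, increasing with $j$.

The drawing has width and height at most $7d\ell$. Enlarge it by a factor three and translate it into $\Lambda$, putting the left end of the bus at $(1,1)$.

**The weights.** Give weight $1$ to the drawn edges and $0$ to the others. On each $\gamma_j$, mark one edge at the left end of the bar and give it weight $\tanh J_j$.

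At each crossing, give weight $0$ to the four central edges and use instead the surrounding *ring* of eight edges. The four incoming strands divide the ring into four arcs. Give these arcs total weights $\mathrm i,-\mathrm i,\mathrm i,-\mathrm i$ in cyclic order. Finally, let $w_0=\prod_j\cosh J_j$, times a factor $1/2$ for each crossing.

Fix $\chi$ and absorb its signs into the edge weights. Call a crossing *damaged* if $\chi$ equals $-1$ on its ring. Changing all signs at a vertex other than a source does not change $\chi$. We may therefore assume that all signs on undamaged rings are $+1$.

Sum over the edges of each ring, including the factor $1/2$. Appendix A.2 gives the following factors.

- An undamaged crossing contributes $1$ if it is empty or is traversed by one straight strand. It contributes $-1$ if both strands are present, and $0$ otherwise.
- A damaged crossing contributes a factor of modulus $1$ if exactly two adjacent legs are present, and $0$ otherwise.

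**Summation over the curves.** In a configuration of non-zero weight, the occupation of a strand is preserved at an undamaged crossing and reversed at a damaged one. Hence $x$ determines the leads and the bus. Each $\gamma_j$ has at most two states, distinguished by its marked edge.

Call $\gamma_j$ *intact* if it has no damaged crossing. An intact curve is either fully present or absent, and it can be switched independently of everything else. By the handshake lemma, the number of occupied strands crossing it has the parity of $\sum_{i\in A_j}x_i$. Summing over its two states therefore gives the factor

$$\cosh J_j+\epsilon_j\,\xi_{A_j}(x)\sinh J_j=\exp\big(\epsilon_jJ_j\xi_{A_j}(x)\big),$$

where $\epsilon_j$ is the product of the signs along the curve. For $\chi=1$ all curves are intact, and the first part of (6) follows.

In general, bound the sum over the states of the remaining curves by the sum of moduli. This gives

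$$|\widehat w_x(\chi)|\le\prod_{j\text{ intact}}e^{\epsilon_jJ_j\xi_{A_j}(x)}\prod_{j\text{ not intact}}e^{|J_j|}.\tag{7}$$

**The effect of frustration.** Call $j$ *exceptional* if a frustrated face lies in its bar, in one of its stems, or inside a ring on $\gamma_j$. A face lies in at most one bar, one stem and one ring. So at most $4h(\chi)$ indices are exceptional. For any other $j$, the curve is intact, and $\epsilon_j$ is $-1$ raised to the number of frustrated faces in its feet.

Consider a frustrated face that lies in some foot at $v_i$. Let $j_0$ be the first index whose foot at $v_i$ contains it. By nesting, the face lies in the foot of $(i,j)$ exactly when $j\ge j_0$. Associate with this face the operation that flips $x_i$ in all terms with $j\ge j_0$.

Let $x^{(j)}$ be the argument of term $j$ after all these operations. For non-exceptional $j$ we have $\epsilon_j\xi_{A_j}(x)=\xi_{A_j}(x^{(j)})$. The exponent in (7) is therefore at most

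$$\sum_jJ_j\xi_{A_j}(x^{(j)})+2\kappa\cdot4h(\chi).$$

Perform the operations in order of increasing $j_0$. Just before each operation, all terms of the affected tail have the same argument. By regularity, the operation changes the sum by at most $\kappa$. The displayed sum over $j$ is thus at most $H(x)+\kappa h(\chi)$, which proves (6). ∎

### 4.2 Random Placement of the Network

Let $K$ be the least power of two with $K\ge6e^{360\kappa}$. Let $\Gamma=\Gamma(\ell,d,\kappa)$ be the grid on $\{0,\dots,2KL\}^2$. Its sources are those of $\Lambda$, with coordinates multiplied by $2K$. For fixed $\kappa$, it has $O(d^2\ell^2)$ vertices.

**Lemma 9.** *For every $(d,\kappa)$-regular $H$ there is a random weight $W(c)=W_0\,y^c$ on $\mathcal C(\Gamma)$, with edge values as in Lemma 8, such that $\widehat W_x(1)=e^{H(x)}$ always, and*

$$\mathbb E\,|\widehat W_x(\chi)|^2\le e^{2H(x)}\quad\text{for all }x\text{ and }\chi.\tag{8}$$

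*Proof.* **Walls.** Identify the faces of $\Gamma$ with their centers. For $0\le a<L$, let $I_a^-$ and $I_a^+$ be the sets of half-integers in $(2Ka,\,2Ka+K)$ and $(2Ka+K,\,2Ka+2K)$, respectively. The *cell* $(a,b)$ consists of the faces in $(I_a^-\cup I_a^+)\times(I_b^-\cup I_b^+)$.

Choose independent uniform coordinates $\alpha_{ab}\in I_a^+$ for $0\le b<L$, and $\beta_{ab}\in I_b^-$ for $1\le b<L$. The $a$-th *vertical wall* enters $\Gamma$ from below at abscissa $\alpha_{a0}$ and runs upward until it leaves $\Gamma$. At each height $\beta_{ab}$ it moves horizontally from $\alpha_{a,b-1}$ to $\alpha_{ab}$. Define horizontal walls in the same way, with the coordinates exchanged and independent choices.

Parallel walls are disjoint. The $a$-th vertical wall and the $b$-th horizontal wall cross exactly once, inside $I_a^+\times I_b^+$, where both are straight. Removing all edges crossed by walls therefore leaves one connected *territory* for each vertex $v$ of $\Lambda$. This territory contains the vertex $2Kv$.

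The crossing points cut the walls into arcs, one for each edge of $\Lambda$. On each arc choose one crossed edge, and call it a *gate*.

**The weight.** Let $\mathcal C_0\subseteq\mathcal C(\Gamma)$ consist of the configurations that cross walls only at gates. Reading the gates defines a linear map $\pi:\mathcal C_0\to\mathcal C(\Lambda)$ that preserves $x$. The map is onto, because in a connected territory every even set of vertices is the set of odd-degree vertices of some edge set.

Put $W(c)=w(\pi c)/|\ker\pi|$ on $\mathcal C_0$, and $W=0$ elsewhere. This has the required product form. Gates carry the weights of $\Lambda$, other crossed edges carry $0$, and all remaining edges carry $1$.

If $\chi$ is non-trivial on $\ker\pi$, then $\widehat W_x(\chi)=0$. Otherwise $\chi=\chi'\circ\pi$ on $\mathcal C_0$ for a character $\chi'$ of $\mathcal C(\Lambda)$, and $\widehat W_x(\chi)=\widehat w_x(\chi')$. In particular, $\widehat W_x(1)=e^{H(x)}$.

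**A character rarely survives.** Fix $\chi$, and let $q$ be the number of cells that contain a frustrated face. The boundary of a face that lies on no wall belongs to $\ker\pi$. So $\chi$ is trivial on $\ker\pi$ only if every frustrated face lies on a wall.

A given face in cell $(a,b)$ lies on a wall only if one of its coordinates equals $\alpha_{a,b-1}$, $\alpha_{ab}$, $\beta_{ab}$, or one of their three horizontal counterparts. This has probability at most $6/K$. Distinct cells with the same value of $(a\bmod2,\ b\bmod2)$ involve disjoint sets of random coordinates. One of the four parity classes contains at least $q/4$ of our cells. Hence

$$\Pr[\chi\text{ is trivial on }\ker\pi]\le(6/K)^{q/4}.\tag{9}$$

**A surviving character has few defects.** For the face $(a,b)$ of $\Lambda$, let $U_{ab}$ be the set of faces of $\Gamma$ reached from the corresponding wall crossing by moving along walls without passing a gate.

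The boundary of $U_{ab}$ belongs to $\mathcal C_0$, and $\pi$ maps it to the boundary of the face $(a,b)$. If that face is frustrated for $\chi'$, then $U_{ab}$ contains a face frustrated for $\chi$. Each $U_{ab}$ lies within cell $(a,b)$ and its four neighbors. Therefore $h(\chi')\le5q$.

Combining this with (6) and (9), we obtain

$$\mathbb E|\widehat W_x(\chi)|^2\le(6/K)^{q/4}e^{90\kappa q}e^{2H(x)}\le e^{2H(x)} .\qquad∎$$

### 4.3 The Estimator

Let $\varphi$ satisfy (5) on $\mathcal C=\mathcal C(\Gamma)$. Choose $g\in\mathcal C$ uniformly and independently of $W$, and set

$$Y(x)=\sum_{c:\ x(c)=x}\varphi(c+g)\,W(c).$$

Expanding $\varphi=\sum_\chi\varphi_\chi\,\chi$ in characters gives $Y(x)=\sum_\chi\varphi_\chi\,\chi(g)\,\widehat W_x(\chi)$. The variables $\chi(g)$ are orthonormal. By (5), $\varphi_1=1$ and $\sum_\chi|\varphi_\chi|^2\le1/p$. Lemma 9 now yields

$$\mathbb E\,Y(x)=e^{H(x)},\qquad\mathbb E\,|Y(x)|^2\le e^{2H(x)}/p .\tag{10}$$

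All the values $Y(x)$ are read from one specialization of $\Phi$. Indeed, replacing $c$ by $c+g$ gives

$$\sum_xY(x)\,\tau^{x+x(g)}=\Big(W_0\prod_{e\in g,\ y_e\ne0}y_e\Big)\,\Phi(y',\tau).\tag{11}$$

Here $y'_e=y_e$ for $e\notin g$ and $y'_e=1/y_e$ for $e\in g$, with $1/0=\infty$.

## 5 Lower Bounds on the Length of the Series

### 5.1 Simple Terms

**Proposition 10.** *On the graph of Lemma 6 built from $n$ copies of $\Gamma(\ell,2^{\ell-1},2)$, every $s$-simple partial sum satisfies*

$$\omega(Q)\le\big(C_1s^2\ell^{10}\,2^{-\ell}\big)^n,$$

*where $C_1$ is an absolute constant.*

*Proof.* We may assume $\omega(Q)=p^n>0$. Take $\varphi$ from Lemma 7. We approximate every Boolean function by a sum of $O(\ell^2/p)$ short programs, and then count the programs.

**Every function gives a regular model.** Let $f:\mathbb F_2^\ell\to\{\pm1\}$ have Fourier expansion $f=\sum_Af_A\xi_A$. Put

$$H=\frac1\ell\sum_{A\ne\varnothing}f_A\xi_A=\frac{f-f_\varnothing}{\ell},$$

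with the sets $A$ ordered by the integers $\sum_{i\in A}2^{i-1}$.

Every tail is a disjoint union of at most $\ell$ dyadic intervals. Such an interval consists of the sets $A^0\cup A'$ with $A'\subseteq\{1,\dots,t\}$, where $A^0$ is fixed and disjoint from $\{1,\dots,t\}$. The sum of $f_A\xi_A$ over this interval is

$$\xi_{A^0}\,\mathbb E[f\xi_{A^0}\mid x_1,\dots,x_t],$$

which has modulus at most one. Every tail of $H$ thus has modulus at most one, and $H$ is $(2^{\ell-1},2)$-regular.

**Approximation.** Let $\bar Y$ be the average of $R=\lceil1200\ell^2/p\rceil$ independent copies of $e^{f_\varnothing/\ell}Y$. By (10) and Chebyshev's inequality, for each $x$,

$$\Pr\Big[|\bar Y(x)-e^{f(x)/\ell}|\ge\frac1{4\ell}\Big]\le\frac{16e^2\ell^2}{pR}\le\frac1{10}.$$

Also $|e^{\pm1/\ell}-1|\ge1/(2\ell)$. So there is an outcome in which $\operatorname{Re}\bar Y(x)-1$ has the sign of $f(x)$, with margin $1/(4\ell)$, for at least nine tenths of the points $x$.

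Fix this outcome. Replace the values $\infty$ in Lemma 7 and (11) by a large finite number, with the corresponding rescaling, so that these signs are preserved. Up to a shift of $x$, each of the $R$ summands is now the coefficient vector of a constant multiple of $Q$, with all but $\ell$ triplet weights fixed. Each summand therefore has a program of at most $S=\lceil s\ell^4\rceil+2$ steps. Finally, move the threshold $1$ slightly, so that none of the $2^\ell$ signs is zero.

**Counting.** A Hamming ball of relative radius $1/10$ contains at most $2^{0.47\cdot2^\ell}$ functions. As $f$ varies, we must therefore obtain at least $2^{2^{\ell-1}}$ different sign vectors.

There are $2^{O(RS^2)}$ choices for the $R$ shifts and the $R$ programs, apart from their constants. Fix such a choice. The $2^\ell$ quantities whose signs we take are real polynomials of degree at most $2^S$ in $P=2RS+1$ real parameters. These parameters are the threshold and the real and imaginary parts of the constants.

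Warren's theorem [21] states that $m$ real polynomials of degree at most $\delta$ in $P\le m$ variables realize at most $(4e\delta m/P)^P$ vectors of non-zero signs. If $P\le2^\ell$, this gives $2^{O(RS^2)}$ sign vectors in total, so $2^\ell=O(RS^2)$. If $P>2^\ell$, the same estimate holds trivially. Hence $2^\ell=O(s^2\ell^{10}/p)$, as required. ∎

*Proof of Theorem 1.* Take $\ell=\lceil A\log(2s)\rceil$. Choose $A$, depending only on $\varepsilon$, so large that

$$\ell\ge3/\varepsilon\qquad\text{and}\qquad C_1s^2\ell^{10}\le2^{\varepsilon\ell/3}.$$

Put $n=\lfloor k/(\ell+1)\rfloor$. A block has $O(\ell^24^\ell)$ vertices. For large $C_\varepsilon$, the upper bound on $k$ therefore makes Lemma 6 applicable. The lower bound on $k$ gives $k\ge3(\ell+1)/\varepsilon$, and so $n\ell\ge(1-\varepsilon/3)^2k$.

By Proposition 10, every $s$-simple partial sum satisfies

$$\omega(Q)\le2^{-(1-\varepsilon/3)n\ell}\le2^{-(1-\varepsilon)k}.\tag{12}$$

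The theorem follows from (4). ∎

### 5.2 Truncation to One Term

*Proof of Corollary 2.* Give the value $1-1/N$ to every weight that Lemma 6 does not set to zero. By property 3 of that lemma, the functions (2) are positive.

Every test loop now has weight between $(1-1/N)^N\ge1/4$ and $1$. All other loops have weight zero. If $0\le F\le1$, then $\mathbb EF^2\le\mathbb EF$, so $\mathbb EF\le\omega(Q)$. Thus $Q/z\le4\,\mathbb EF\le4\,\omega(Q)$, and (12) applies.

A test loop has no triplet exactly when $x=0$ in every block. These loops form a fraction $2^{-n\ell}\ge2^{-k}$ of the test loops. This gives the bound on $z_\varnothing$. ∎

### 5.3 Arbitrary Efficient Terms

We use the nearly linear PCP theorem [22], followed by the standard reduction to bounded occurrences [23]. Together they give absolute constants $\gamma>0$ and $\Delta$, and a polynomial-time map with the following properties.

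- A 3-CNF formula with at most $\nu$ clauses is sent to a formula on $\ell=\ell(\nu)$ variables, where $\nu\le\ell\le\nu(\log\nu)^{O(1)}$.
- Each new clause involves at most three distinct variables, and each variable occurs in at most $\Delta$ clauses.
- If the original formula is satisfiable, so is the new one. Otherwise every assignment violates at least $\gamma\ell$ new clauses.

Taking disjoint copies and adding unused variables makes $\ell$ depend only on $\nu$.

*Proof of Theorem 3.* **A regular model.** Let $V(x)$ count the violated clauses of the new formula, and put $\lambda=8\lceil1/\gamma\rceil\ln2$. Expand each clause indicator in the functions $\xi_A$ and drop the constant terms. This gives

$$H(x)=H_0-\lambda V(x),$$

where $H_0$ is known and $H$ is $(4\Delta,8\Delta\lambda)$-regular. The constant $H_0$ and all the $J_j$ are integer multiples of $\ln2$, and the $J_j$ belong to a fixed finite set.

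The sum $Z_H=\sum_xe^{H(x)}$ is at least $e^{H_0}$ in the satisfiable case. Otherwise it is at most $2^{-7\ell}e^{H_0}$.

**A circuit from one term.** Suppose that Lemma 6 applies to $n\ge1$ copies of $\Gamma(\ell,4\Delta,8\Delta\lambda)$, each of which has $O(\ell^2)$ vertices. Let $Q$ have cost at most $T$, with $\omega(Q)=p^n>0$.

By (10) and the triangle inequality in $L^2$, the variable $\sum_xY(x)$ has mean $Z_H$ and second moment at most $Z_H^2/p$. The average of $\lceil40/p\rceil$ samples is therefore within $Z_H/2$ of $Z_H$ with probability at least $9/10$. Comparing its real part with $e^{H_0}/4$ decides satisfiability.

Each sample can be computed by a circuit of size $T^{O(1)}$. The walls and the shift $g$ are sampled in polynomial time. By (11) with $\tau=1$, it remains to evaluate $Q$ at a point whose coordinates belong to a fixed finite subset of $\mathbb Q(\mathrm i)\cup\{\infty\}$.

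Use one indeterminate for each value in this subset. We obtain a polynomial of degree at most $N$ in a bounded number of indeterminates. It can be interpolated from $N^{O(1)}$ evaluations with coordinates in $\{0,\dots,N\}/(5N)$. The required value or coefficient is then read off. The constant in Lemma 7 is found in the same way, from $\Phi(1,1)=|\mathcal C|$.

Repeat the test, take a majority, and fix random bits that work for all inputs [24]. Since $\nu\le\ell\le N\le T$, this gives a deterministic circuit of size $(T/p)^{c_0}$ for formulas with at most $\nu$ clauses. Here $c_0$ is an absolute constant.

**Parameters.** Choose $\eta>0$ with $1/(1-\eta)<1+\varepsilon/2$. Put $\nu=\lceil(A\log T)^{1/(1-\eta)}\rceil$, where $A\ge2c_0$ is large enough for (S) to apply. Then

$$(T/p)^{c_0}\ge2^{\nu^{1-\eta}}\ge T^{2c_0},$$

so $p\le1/T$. Also $\ell=O_\varepsilon\big((\log T)^{1+\varepsilon/2}\big)$.

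For a suitable absolute constant $C_2$, Lemma 6 permits

$$n=\Big\lfloor\min\Big\{\frac k{\ell+1},\ \frac N{C_2\ell^2}\Big\}\Big\rfloor .$$

By (4), $\log(MB)\ge n\log T$. If $n=0$, this inequality holds on any $(N,k)$-graph. Substituting the bound on $\ell$, and allowing a loss of $\log T$ for the rounding, proves the theorem. ∎

## 6 Remaining Challenges

- The bounds concern $MB$. They do not exclude a short series with exponentially large cancelling coefficients. Nor do they cover terms containing monomials that are not loops. It would be interesting to combine the present method with the rank methods of [9, 10].

- The coefficients of a re-summation are fixed before the weights are known. Classes chosen after inspecting the weights are not covered.

- For $s$-simple terms, the base $2$ is optimal up to triplet density $(2s)^{-C_\varepsilon}$, within a factor $1-\varepsilon$ in the exponent. It can be beaten above density $O(1/\log s)$. The location of the transition is open.

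- For arbitrary terms of polynomial cost, Theorem 3 leaves a factor $(\log N)^{o(1)}$ in the exponent. It does not determine the base.

## Appendix A. Graphical Transformations

### A.1 From Grids with Sources to Graphs of Degree Three

*Proof of Lemma 6.* Take $n$ disjoint copies of $\Gamma$ and make three changes.

1. Subdivide every edge once.
2. At each source, attach a pendant edge that ends in a triangle. Call the vertex where this edge meets the triangle a *junction*.
3. Replace each vertex of degree four or five by a plane tree with internal degrees three.

The result, which we call the *skeleton*, is planar and has degrees two and three. Each copy is a minor of a constant-factor refinement of $\Gamma$. So the skeleton is a minor of a square grid with $O(n|V(\Gamma)|)$ vertices, and hence of a honeycomb patch of comparable size.

Make the patch cubic by joining each boundary vertex of degree two to its own vertex on a surrounding cycle. Expand vertices into triangles until there are $N$ vertices, and call the result $\mathcal G$. A minor of maximum degree three occurs as a subdivision, so $\mathcal G$ contains a subdivision of the skeleton. Let $D$ consist of the $n(\ell+1)$ junctions and any $k-n(\ell+1)$ further vertices.

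Assign the weights as follows.

- Every weight involving an edge outside the subdivided skeleton is zero.
- At a junction, the pair weights are zero. The triplet weight is $\tau_i$ for the source $v_i$ with $i\ge1$, and $1$ for $v_0$.
- All other triplet weights are zero.
- The vertex that subdivided the grid edge $e$ in step 1 has pair weight $y_e$.
- All remaining pair weights are $1$.

A surviving loop has even degree everywhere except at junctions. Its grid edges therefore form an element of $\mathcal C$ in each block. Conversely, these elements determine the loop. A pendant edge and its triangle are present exactly when the source has odd degree in the grid, and each tree of step 3 has a unique even completion. The three properties of the lemma follow. ∎

### A.2 The Crossing Ring

Name the legs N, E, S, W. Let $a,b,c,d\in\{\pm\mathrm i\}$ be the weights of the arcs NE, ES, SW, WN, including any signs from $\chi$. An odd set of legs has no even completion on the ring. An even set has two completions, which are complementary.

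| Occupied legs | Sum over the ring | Value at $(\mathrm i,-\mathrm i,\mathrm i,-\mathrm i)$ | Modulus if $abcd=-1$ |
|---|---|---|---|
| none | $1+abcd$ | $2$ | $0$ |
| N, S | $ab+cd$ | $2$ | $0$ |
| E, W | $ad+bc$ | $2$ | $0$ |
| all four | $ac+bd$ | $-2$ | $0$ |
| N, E (and rotations) | $a+bcd$ | $0$ | $2$ |

For the last column, note that complementary completions have weights $u$ and $-1/u$. Here $u=\pm1$ for an even number of arcs, and $u=\pm\mathrm i$ for an odd number.

## References

1. M. Chertkov and V. Y. Chernyak, Loop series for discrete statistical models on graphs, *J. Stat. Mech.* (2006) P06009.
2. M. Chertkov, V. Y. Chernyak and R. Teodorescu, Belief propagation and loop series on planar graphs, *J. Stat. Mech.* (2008) P05003; arXiv:0802.3950.
3. P. W. Kasteleyn, *J. Math. Phys.* 4 (1963) 287; M. E. Fisher, *J. Math. Phys.* 7 (1966) 1776.
4. V. Gómez, H. J. Kappen and M. Chertkov, Approximate inference on planar graphs using Loop Calculus and Belief Propagation, arXiv:0901.0786.
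5. F. Barahona, On the computational complexity of Ising spin glass models, *J. Phys. A* 15 (1982) 3241.
6. R. Curticapean, Counting matchings with $k$ unmatched vertices in planar graphs, ESA 2016.
7. R. J. Lipton and R. E. Tarjan, *SIAM J. Appl. Math.* 36 (1979) 177; *SIAM J. Comput.* 9 (1980) 615.
8. P. Pant and R. Singh, Exponential lower bounds for the Pfaffian number of graphs, arXiv:2605.21077.
9. F. Wei, K.-W. Wu, Z. Liu and Z.-W. Liu, Robust exponential lower bounds for fermionic and bosonic Gaussian ranks, arXiv:2610.02172.
10. O. Reardon-Smith, Exponential lower bounds on ranks in fermionic and bosonic linear optics, arXiv:2610.03699.
11. A. Drucker, J. Nederlof and R. Santhanam, Exponential time paradigms through the polynomial time lens, ESA 2016.
12. S. Bravyi, Contraction of matchgate tensor networks on non-planar graphs, arXiv:0801.2989; J.-Y. Cai and A. Gorenstein, Matchgates revisited, *Theory Comput.* 10 (2014) 167.
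13. R. J. Lipton, New directions in testing, in *Distributed Computing and Cryptography*, AMS, 1991.
14. P. Hrubeš and P. S. Joglekar, On read-$k$ projections of the determinant, STACS 2025.
15. N. Karpov, M. Pilipczuk and A. Zych-Pawlewicz, An exponential lower bound for cut sparsifiers in planar graphs, arXiv:1706.06086.
16. R. E. Stearns and H. B. Hunt III, Power indices and easier hard problems, *Math. Systems Theory* 23 (1990) 209.
17. MIT Hardness Group, J. Brunner, E. D. Demaine et al., ETH is dead, long live SH, arXiv:2611.02650.
18. J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.
19. G. Rote, Division-free algorithms for the determinant and the Pfaffian, in *Computational Discrete Mathematics*, LNCS 2122 (2001) 119.
20. L. G. Valiant, Completeness classes in algebra, STOC 1979.
21. H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968) 167.
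22. I. Dinur, The PCP theorem by gap amplification, *J. ACM* 54 (2007) 12; E. Ben-Sasson and M. Sudan, Short PCPs with polylog query complexity, *SIAM J. Comput.* 38 (2008) 551.
23. C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. System Sci.* 43 (1991) 425.
24. L. Adleman, Two theorems on random polynomial time, FOCS 1978.
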